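\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[On the minimax cost of the limiting variance]{Deep ensembles versus the
backward equation: on the minimax cost of the limiting variance of analytic
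two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a two-layer network of width $N$ trained by stochastic gradient descent, $N$ times the variance of a prediction converges to a limit $V^*$. Descours, Guillin, Lacour, Michel, Nectoux and Stos expressed $V^*$ through a backward transport equation and proposed this equation as a cheaper substitute for deep ensembles. We determine how large the saving can be, in the worst case over problems with an analytic activation, bounded labels and a compactly supported initialization, at fixed learning rate and training time. A method that only sees the predictions of independently trained networks at the test input needs order $\eps^{-2}\log^6(1/\eps)$ neuron updates to reach accuracy $\eps$, even if it chooses the widths adaptively. An extrapolated ensemble attains this bound. A method that knows the data law only through samples needs order $\eps^{-2}$ operations, and a multilevel solver for the backward equation attains that bound. The saving is therefore of order exactly $\log^6(1/\eps)$. In the same setting, $M$ networks can achieve the rate $M^{-1/2}$ if and only if widths of order $(\log M)^3$ are allowed. No constant depends on the dimension.
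\end{abstract}

\maketitle

\section{Introduction}

Two trainings of the same neural network do not return the same predictor. The usual way to measure the discrepancy is to train many copies and look at their spread~\cite{LPB}. This is expensive, and one would like to know how much of the expense can be avoided by using the equations that govern training.

We study this question for regression with the two-layer network
\[
  \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(x,\theta^i),
  \qquad \theta=(\theta^1,\dots,\theta^N)\in(\R^d)^N .
\]
The neurons start independently from a law $\mu_0$. Given a learning rate $\alpha>0$ and an independent stream of i.i.d.\ data $(x_k,y_k)$ with unknown law $\pi$, they follow online stochastic gradient descent without added noise:
\begin{equation}\label{eq:SGD}\tag{SGD}
  \theta^i_{k+1}=\theta^i_k+\frac\alpha N\big(y_k-\hat y_{\theta_k}(x_k)\big)\nabla\sigma_*(x_k,\theta^i_k).
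\end{equation}
Fix an integer training time $t\ge1$ and a test input $x_*$, and set
\[
  Y_N=\hat y_{\theta_{tN}}(x_*),\qquad V_N=N\Var(Y_N).
\]
One sample of $Y_N$ costs $tN^2$ neuron updates.

As $N\to\infty$, the prediction $Y_N$ has a deterministic limit and Gaussian fluctuations of size $N^{-1/2}$. Descours, Guillin, Lacour, Michel, Nectoux and Stos~\cite{DGLMNS} found a formula for the variance $V^*$ of these fluctuations in terms of a backward transport equation. Their aim was to quantify uncertainty at a lower cost than deep ensembles. They tested a grid solver with $d=2$ against an ensemble of $20{,}000$ networks of width $2000$, and left open the construction of solvers in higher dimension and the analysis of their accuracy and cost.

The purpose of this paper is to find the best possible cost on each side of this comparison. We work with a class of problems with analytic activation, bounded labels and compactly supported $\mu_0$, and we measure the worst-case expected error over the class. The cost of reaching accuracy $\eps$ turns out to be of order
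\[
  \eps^{-2}\log^6(1/\eps)\quad\text{for ensemble methods},
  \qquad\qquad
  \eps^{-2}\quad\text{for general methods}.
\]
An ensemble method is any procedure based only on independent samples of the variables $Y_N$, with widths chosen adaptively. A general method may sample $\mu_0$ and $\pi$ and evaluate the activation and its derivatives. The optimal general method that we construct solves the backward equation of~\cite{DGLMNS} on small subsamples. So the backward equation does beat every ensemble method in the worst case, and no implementation of it that samples the data can gain more than a factor of order $\log^6(1/\eps)$.

The main point is the lower bound for ensembles. For each polynomial $q$ of degree $m\approx\log(1/\eps)$, bounded on $[0,1]$, we build a small analytic perturbation of a fixed network. It changes $V^*$ by an amount of order $\eps q(0)$. Its effect on the law of $Y_N$ is, to leading order, at most $\eps|q(m/(tN))|$ if $tN\ge m$, and zero otherwise. Such a polynomial can be concentrated in a window of length $m^{-2}$ at the origin. The perturbation is then hard to detect below width $m^3$, and a network of that width costs $m^6$.

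\subsection*{Related works} $~$

{\bf Mean-field fluctuations.} The mean-field limit of~\eqref{eq:SGD} is studied in~\cite{MMN}, and central limit theorems are proved in~\cite{SS,DGMN}. The covariance formula of~\cite{DGLMNS} was extended to nonlinear observables in~\cite{DL}. We know of no earlier lower bound on the cost of computing $V^*$.

{\bf Extrapolation.} Removing a bias by combining simulations of different sizes is classical~\cite{TT,LP}. The closest work is that of Chassagneux, Szpruch and Tse~\cite{CST}. They expand the weak error of McKean--Vlasov particle systems to any fixed order $k$ in $1/N$, and deduce that extrapolated ensembles compute expectations with $O(\eps^{-2-1/k})$ interactions. Our upper bound for ensembles follows their idea. It needs an expansion whose order is proportional to $N$, and weights that stay bounded. For related uses of well-conditioned extrapolation, see~\cite{LKW,DT}. Lemma~\ref{lem:weights} is a variant, with a largest allowed $N$, of the inequality of Chen, Garza-Vargas and van Handel~\cite[Section~3]{CGH} for polynomials sampled at the points $1/N$.

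{\bf Multilevel methods and minimax bounds.} Our solver combines multilevel Monte Carlo~\cite{Giles}, the antithetic splitting of samples used in~\cite{HT,ST}, and the generalized jackknife~\cite{SGO}. The lower bounds use Le Cam's two-point method~\cite{Tsy}, with extremal polynomials playing a role similar to the one they have in~\cite{WY}. The new step is to realize these polynomials by trained networks.

\subsection*{Outline of the paper}

Section~\ref{sec:setting} gives the assumptions, the variance formula and the cost models. The results are stated in Section~\ref{sec:main}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:ens} constructs the optimal ensemble and Section~\ref{sec:solver} the optimal solver. Both rely on an expansion for analytic random Euler schemes, which is proved independently in Section~\ref{sec:euler}.

\section{Setting}\label{sec:setting}

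\subsection{Assumptions}

We fix $\alpha>0$, an integer $t\ge1$, and constants $B\ge2$ and $\rho\in(0,1/2]$. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend only on these four numbers. The values of $c$ and $C$ may change from line to line.

A \emph{problem} is a quadruple $(\sigma_*,\pi,\mu_0,x_*)$, in any dimension $d$. Put $R=2\alpha tB^2/\rho$ and
\[
  \Theta=\{\theta\in\R^d:\dist(\theta,\supp\mu_0)\le R\},
  \qquad
  \Theta_\rho=\{\theta\in\CC^d:\dist(\theta,\Theta)<\rho\}.
\]
Let $\A$ be the class of problems that satisfy the following assumptions.
\begin{enumerate}[label={(H\arabic*)},font=\bfseries,itemsep=3pt]
\item The inputs, including $x_*$, lie in a compact subset $\mathcal X$ of a Euclidean space. The labels satisfy $|y|\le B$, and $\mu_0$ has compact support.
\item The activation $\sigma_*$ is smooth on $\mathcal X\times\Theta_\rho$, holomorphic in $\theta$, real for real $\theta$, and bounded by $B$.
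\end{enumerate}
For instance, (H2) holds for $\tanh(x\cdot\theta)$ with $|x|\le1$, in every dimension.

Cauchy's estimate gives $|\nabla\sigma_*|\le B/\rho$ on $\Theta$. Neurons therefore move at speed at most $R/t$ and stay in $\Theta$ up to time $t$. The same holds in the mean-field limit.

\subsection{The limiting variance}

Multiplying $\sigma_*$ by a smooth cutoff equal to $1$ near $\Theta$ changes nothing up to time $t$, and gives an activation in $\mathcal C_b^\infty(\mathcal X\times\R^d)$. The results of~\cite{DGMN,DGLMNS} then apply, with~\eqref{eq:SGD} being the case $\beta=\infty$ of~\cite{DGMN}. Let $(\bar\mu_s)$ be the mean-field trajectory, that is, the transport of $\mu_0$ by the field
\[
  F(s,w)=\alpha\,\E_\pi[\mathsf r_s\nabla\sigma_*(x,w)],
  \qquad \mathsf r_s=y-\langle\sigma_*(x,\cdot),\bar\mu_s\rangle .
\]
Let $f$ be the solution, given by~\cite[Theorem~4]{DGLMNS}, of the backward equation
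\begin{equation}\label{eq:T}\tag{T}
\begin{gathered}
  \partial_sf+F\cdot\nabla f=\alpha\,\E_\pi[\mathsf g_s\,\sigma_*(x,\cdot)],
  \qquad f(t)=\sigma_*(x_*,\cdot),\\
  \text{where}\quad \mathsf g_s=\langle\nabla f(s)\cdot\nabla\sigma_*(x,\cdot),\bar\mu_s\rangle .
\end{gathered}
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{DGMN}, \cite[Theorem~3]{DGLMNS}}]\label{thm:CLT}
For every problem in $\A$, the variable $\sqrt N\,(Y_N-\langle\sigma_*(x_*,\cdot),\bar\mu_t\rangle)$ converges in law to $\mathcal N(0,V^*)$, where
\begin{equation}\label{eq:variance}
  V^*=\Var_{\mu_0}\big(f(0,\cdot)\big)+\alpha^2\int_0^t\Var_\pi(\mathsf r_s\mathsf g_s)\,ds .
\end{equation}
\end{theorem}

\subsection{Methods and costs}

The \emph{error} of a method returning $\widehat V$ is $\sup_{\A}\E|\widehat V-V^*|$. Methods may be randomized and may depend on $\alpha,t,B,\rho$. Limits on their resources must hold for every sequence of observations.

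\begin{definition}[Ensemble method]
An \emph{ensemble method} chooses widths $N_1,N_2,\dots$, each as a function of its earlier observations. At stage $i$ it observes a fresh independent copy of $Y_{N_i}$. It has no other information on the problem. Its cost is $\sum_itN_i^2$. We write $\Err_{\rm ens}(W)$ for the infimum of the error over ensemble methods of cost at most $W$, and $\Err(n,M)$ for the infimum over those that use at most $M$ networks, all of width at most $n$.
\end{definition}

The Monte Carlo benchmark of~\cite{DGLMNS} at a given input is of this type: it uses a single width and returns the rescaled sample variance.

\begin{definition}[General method]
A \emph{general method} is given $d$ and $x_*$. It pays one unit for each draw from $\mu_0$ or $\pi$, and for each evaluation of $\sigma_*$, of $\nabla\sigma_*$, or of the product of $\nabla^2\sigma_*$ with a vector. We write $\Err_{\rm gen}(W)$ for the infimum of the error over general methods of cost at most $W$.
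\end{definition}

\section{Main results}\label{sec:main}

Our main result identifies the minimax error of deep ensembles on the class $\A$.

\begin{theorem}\label{thm:ens}
For every $W\ge2$,
\[
  c\,\frac{(\log W)^3}{\sqrt W}\le\Err_{\rm ens}(W)\le C\,\frac{(\log W)^3}{\sqrt W}.
\]
The lower bound already holds for problems with $d=5$ and with fixed, known $\pi$ and $\mu_0$.
\end{theorem}

The backward equation removes the logarithms, and nothing more can be removed.

\begin{theorem}\label{thm:gen}
For every $W\ge2$,
\[
  \frac c{\sqrt W}\le\Err_{\rm gen}(W)\le\frac C{\sqrt W}.
\]
The upper bound is attained by a multilevel solver for~\eqref{eq:T}, which uses $O(dW)$ arithmetic operations. The lower bound already holds for $d=1$ and $\sigma_*(x,\theta)=\tanh(x\theta)$.
\end{theorem}

Inverting these bounds gives the costs $\eps^{-2}\log^6(1/\eps)$ and $\eps^{-2}$. We also determine what an ensemble loses when its width is limited.

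\begin{theorem}\label{thm:width}
For all integers $M\ge2$ and $n\ge\log M$,
\[
  \frac c{\sqrt M}\exp\bigg(c\sqrt{\frac{(\log M)^3}{n}}\bigg)
  \le\Err(n,M)\le
  \frac C{\sqrt M}\exp\bigg(C\sqrt{\frac{(\log M)^3}{n}}\bigg).
\]
\end{theorem}

Since $\Err(n,M)$ is nonincreasing in $n$, a sequence of widths $n_M$ satisfies $\Err(n_M,M)=O(M^{-1/2})$ if and only if $\liminf n_M/(\log M)^3>0$. Our last result is a weaker obstruction that holds for a standard activation and any number of networks.

\begin{proposition}\label{prop:tanh}
For every $n\ge2$ there are two problems in $\A$, with $\sigma_*(x,\theta)=\tanh(x\cdot\theta)$ and $d\le Cn$, such that $Y_N$ has the same law in both for every $N\le n$, while their values of $V^*$ differ by at least $\exp(-Cn\log n)$.
\end{proposition}

\begin{remark}
These are worst-case statements at fixed $\alpha$ and $t$, and the constants in our upper bounds grow quickly with both. The lower bounds in Theorems~\ref{thm:ens} and~\ref{thm:width} use an activation built for the purpose and a test input outside the support of the data. They do not cover procedures that couple the trainings, read the weights, or use predictions at other inputs. Theorem~\ref{thm:gen} does apply to those. Its lower bound does not apply when $\pi$ is known in closed form.
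\end{remark}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{A family of networks indexed by polynomials}

For two densities, write $H^2=\int(\sqrt p-\sqrt{\tilde p})^2$ for their squared Hellinger distance.

\begin{proposition}\label{prop:family}
There are a constant $C_0$ and a problem $P_0\in\A$ with $d=5$ for which the following holds. Let $m\ge1$, and let $q$ be a real polynomial of degree at most $m$ with $q(0)=1$ and $|q|\le1$ on $[0,1]$. Let $\eps>0$ satisfy $\delta:=\eps e^{C_0m}\le1/2$. Then there is a problem $P_\eps\in\A$, which differs from $P_0$ only in $\sigma_*(x_*,\cdot)$, such that
\[
  V^*(P_\eps)-V^*(P_0)\ge c\eps ,
\]
and such that, for every $N\ge1$, the two laws of $Y_N$ are at squared Hellinger distance
\begin{equation}\label{eq:hell}
  H_N^2\le C\Big(\eps^2\,q\Big(\frac m{tN}\Big)^2\mathbf 1_{\{tN\ge m\}}+\delta^3\Big).
\end{equation}
\end{proposition}

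\begin{proof}
\emph{Step 1.} We first define the networks. Identify $\R^4$ with $\CC^2$ and write $\theta=(z,v)\in\R^4\times\R$. Let $x_*=0\in\R^4$. Under $\pi$, the label is $y=0$ and the input is $x=(e^{ia},e^{ib})$, where $(a,b)\in[0,2\pi)^2$ has density
\begin{equation}\label{eq:density}
  \frac1{4\pi^2}\Big(1+\frac12\cos2a+\frac12\cos b\Big).
\end{equation}
The set $\mathcal X$ is this torus together with $x_*$. Under $\mu_0$, we have $z=0$, and $v$ has a density $\lambda$ proportional to $\exp(-1/(1-v^2))$ on $(-1,1)$.

Write $q(u)=\sum_jq_ju^j$ and define a polynomial on $\CC^2$ by
\[
  G(z_1,z_2)=\sum_{j=0}^mq_j\,\frac{(8m)^jj!}{(2j)!}\,z_1^{2j}(4z_2)^{m-j}.
\]
Let $\eta=1/(8(R+2))$. With $x\cdot z$ denoting the scalar product of $\R^4$, set
\[
  \sigma_*(x,\theta)=\sqrt{1-2\eta\,x\cdot z}\quad(x\ne x_*),
  \qquad
  \sigma_*(x_*,\theta)=\eta v\Big(1+\eps\re G\Big(\frac z{\alpha\eta t}\Big)\Big).
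\]
This defines $P_\eps$, and $P_0$ is the case $\eps=0$.

Let $\Ch_m$ be the Chebyshev polynomial of degree $m$. V.~Markov's inequality~\cite{BE} gives $|q^{(j)}(0)|\le2^j\Ch_m^{(j)}(1)\le2^jm^{2j}/(2j-1)!!$. Hence $|q_j|\le(2m)^{2j}/(2j)!\le e^{2m}$, and
\[
  \sum_j|q_j|\frac{(8m)^jj!}{(2j)!}\le e^{2m}\sum_j\frac{(8m)^j}{j!}\le e^{10m}.
\]
The set $\Theta_\rho$ lies in the ball of radius $R+2$ of $\CC^5$, and $G$ has degree at most $2m$. So $\re G(z/(\alpha\eta t))$, seen as a polynomial in the four real coordinates of $z$, extends to $\Theta_\rho$ with modulus at most $e^{C_0m}$, for a suitable $C_0$. Also $|2\eta\,x\cdot z|<1/2$ and $|\eta v|\le1/8$ on $\Theta_\rho$. Thus $P_0,P_\eps\in\A$.

\medskip\noindent
\emph{Step 2.} We solve the dynamics. The coordinates $v^i$ never move, and all neurons have the same coordinate $z$. Hence $\hat y_\theta(x)=\sigma_*(x,\theta^i)$ for $x\ne x_*$, and step $k$ of~\eqref{eq:SGD} adds $\alpha\eta x_k/N$ to $z$. Let $L=tN$, and let $Z=(Z_1,Z_2)\in\CC^2$ be the mean of the $L$ inputs. Then
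\begin{equation}\label{eq:output}
  \sqrt N\,Y_N=\eta\,\zeta\,\big(1+\eps\re G(Z)\big),
  \qquad \zeta=\frac1{\sqrt N}\sum_{i=1}^Nv^i ,
\end{equation}
where $\zeta$ and $Z$ are independent and $|\eps\re G(Z)|\le\delta$. As $N\to\infty$, $Z\to(0,1/4)$ in probability, and $G(0,1/4)=1$. Therefore $V^*(P_\eps)=\eta^2\Var(v^1)(1+\eps)^2$, which proves the first claim.

By~\eqref{eq:density}, the moments $\E[e^{ija}e^{ikb}]$ with $j,k\ge0$ and $(j,k)\neq(0,0)$ vanish, except for $(j,k)=(2,0)$ and $(0,1)$, where they equal $1/4$. Consequently,
\[
  \E\exp(\xi_1Z_1+4\xi_2Z_2)=\Big(1+\frac{\xi_1^2}{8L^2}+\frac{\xi_2}L\Big)^L .
\]
Comparing the coefficients of $\xi_1^{2j}\xi_2^{m-j}$ gives
\[
  \E\big[Z_1^{2j}(4Z_2)^{m-j}\big]=\frac{(2j)!}{j!\,(8L)^j}\prod_{k=0}^{m-1}\Big(1-\frac kL\Big).
\]
The product does not depend on $j$. We obtain the exact identity
\begin{equation}\label{eq:identity}
  \E\,G(Z)=q\Big(\frac mL\Big)\prod_{k=0}^{m-1}\Big(1-\frac kL\Big),
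\end{equation}
in which the product lies in $[0,1]$ and vanishes for $L<m$.

\medskip\noindent
\emph{Step 3.} Let $p$ be the density of $\zeta$. It is smooth, and positive exactly on $(-\sqrt N,\sqrt N)$. We claim that, uniformly in $N$,
\begin{equation}\label{eq:fisher}
  \int_{\{p>0\}}\frac{\big(u^jp^{(j)}(u)\big)^2}{p(u)}\,du\le C,\qquad j\le3 .
\end{equation}
For a test function $\psi$, we have $\E\psi(\zeta+s)=\int\psi(\zeta)\prod_i\lambda(v^i-s/\sqrt N)\,dv$. Differentiating $j$ times at $s=0$ shows that $(p^{(j)}/p)(\zeta)=\E[\Xi_j\mid\zeta]$, where $\Xi_j$ is a fixed polynomial in the variables
\[
  N^{-k/2}\sum_{i=1}^N(\log\lambda)^{(k)}(v^i),\qquad1\le k\le j .
\]
The summands have moments of all orders, and are centered for $k=1$. So $\Xi_j$ and $\zeta$ have all their moments bounded uniformly in $N$. The integral in~\eqref{eq:fisher} is at most $\E[\zeta^{2j}\Xi_j^2]$, and the claim follows.

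\medskip\noindent
\emph{Step 4.} For real $s$, the density of $e^s\zeta$ is $p_s(u)=e^{-s}p(e^{-s}u)$. It satisfies $\partial_s^jp_s=(\mathcal L^jp)_s$, where $\mathcal Lp=-(up)'$. By~\eqref{eq:fisher}, $\int(\mathcal L^jp)^2/p\le C$ for $j\le3$. In particular, $\|\partial_s^3p_s\|_{L^1}=\|\mathcal L^3p\|_{L^1}\le C$ by the Cauchy--Schwarz inequality.

Now take $s=\log(1+\eps\re G(Z))$, so that $|s|\le2\delta$ and $|\E s-\eps\E G(Z)|\le\delta^2$. By~\eqref{eq:output} and Taylor's formula, $\sqrt NY_N/\eta$ has density $p$ under $P_0$, and density $p+g_1+g_2$ under $P_\eps$, where
\[
  g_1=\E[s]\,\mathcal Lp+\tfrac12\E[s^2]\,\mathcal L^2p,
  \qquad\|g_2\|_{L^1}\le C\delta^3 .
\]
Separating the cases $|g_2|\le|g_1|$ and $|g_2|>|g_1|$, we have
\[
  \big(\sqrt{p+g_1+g_2}-\sqrt p\big)^2\le4g_1^2/p+2|g_2| ,
\]
with $g_1^2/p$ read as $0$ where $p=0$. Integration gives $H_N^2\le C(\eps^2(\E G(Z))^2+\delta^3)$. Together with~\eqref{eq:identity}, this is~\eqref{eq:hell}.
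\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:ens} and~\ref{thm:width}}

\emph{Step 1.} Suppose that every sequence of widths that a method can use satisfies
\begin{equation}\label{eq:budget}
  \sum_iH_{N_i}^2\le\tfrac14 .
\end{equation}
We show that its error is at least $c\eps$. Condition on its internal randomness. If the sums in~\eqref{eq:budget} are at most $\kappa\le1/4$, the two laws of the whole sequence of observations have Hellinger affinity at least $1-\kappa/2$. This follows by induction on the maximal number of stages. Indeed, the first observation has affinity $1-H_{N_1}^2/2$, and, whatever its value, the later ones have conditional affinity at least $1-(\kappa-H_{N_1}^2)/2$.

The two laws are thus at total variation distance at most $1/2$. It follows that
\[
  \E_{P_0}|\widehat V-V^*(P_0)|+\E_{P_\eps}|\widehat V-V^*(P_\eps)|
  \ge\tfrac12|V^*(P_\eps)-V^*(P_0)|\ge c\eps .
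\]
Below, $c_0=1/(6(C_0+3))$ and $c_1\in(0,1)$ is a small constant.

\medskip\noindent
\emph{Step 2.} For Theorem~\ref{thm:ens}, take
\[
  m=\lceil c_0\log W\rceil,\qquad
  \eps=\frac{c_1m^3}{\sqrt W},\qquad
  q(u)=\frac{1-\Ch_m(1-2u)}{2m^2u}.
\]
Since $q(\sin^2\phi)=\sin^2(m\phi)/(m\sin\phi)^2$, we have $q(0)=1$ and $0\le q(u)\le\min(1,1/(m^2u))$ on $(0,1]$. Moreover, $\delta\le c_1W^{-1/2}e^{(C_0+3)m}\le Cc_1W^{-1/3}$. A method of cost $W$ trains at most $W$ networks, so~\eqref{eq:hell} gives
\[
  \sum_iH_{N_i}^2\le C\Big(\frac{\eps^2}{m^6}\sum_it^2N_i^2+W\delta^3\Big)\le Cc_1^2 .
\]
For small $c_1$, both $\delta\le1/2$ and~\eqref{eq:budget} hold. The error is then at least $c(\log W)^3/\sqrt W$.

\medskip\noindent
\emph{Step 3.} For Theorem~\ref{thm:width}, take $m=\lceil c_0\log M\rceil\le n$ and $a=m/(2tn)\le1/2$, and set
\[
  \eps=\frac{c_1e^{2m\sqrt a}}{\sqrt M},\qquad
  q(u)=\Ch_m\Big(\frac{1+a-2u}{1-a}\Big)\Big/\,\Ch_m\Big(\frac{1+a}{1-a}\Big).
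\]
Then $q(0)=1$ and $|q|\le1$ on $[0,1]$. The denominator is at least $\frac12\big(\frac{1+\sqrt a}{1-\sqrt a}\big)^m$, so $|q|\le2e^{-2m\sqrt a}$ on $[a,1]$. This interval contains $m/(tN)$ whenever $N\le n$ and $tN\ge m$. As before, $\delta\le Cc_1M^{-1/3}$. Hence $H_N^2\le Cc_1^2/M$ for all $N\le n$, and~\eqref{eq:budget} holds for small $c_1$. Since $m\sqrt a\ge c\sqrt{(\log M)^3/n}$, the lower bound follows.\qed

\subsection{Two examples with the hyperbolic tangent}

Let $\sigma_*(x,\theta)=\tanh(x\cdot\theta)$ and $\mu_0=\delta_0$, and let $y$ be symmetric and independent of $x$. Then $\bar\mu_s=\delta_0$ and $F=0$. With $\Sigma=\E[xx^\top]$, equation~\eqref{eq:T} gives $\nabla f(s,0)=e^{-\alpha(t-s)\Sigma}x_*$. Formula~\eqref{eq:variance} becomes
\begin{equation}\label{eq:tanh}
  V^*=\frac\alpha2\,\E[y^2]\;x_*^\top\big(I-e^{-2\alpha t\Sigma}\big)x_* .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gen}]
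Take $d=1$, $x=x_*=1$ and $y\in\{-1,0,1\}$. Let $\E[y^2]$ be either $1/2$ or $1/2+c_1/\sqrt W$. The two problems differ only in $\pi$. For small $c_1$, the two laws of $\lfloor W\rfloor$ draws are at total variation distance at most $1/2$. By~\eqref{eq:tanh}, the two values of $V^*$ differ by $c/\sqrt W$, and we conclude as in Step~1 above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tanh}]
Let $d$ be the least even integer with $d\ge\max(tn+2,2\alpha t)$. Let $y$ be a uniform sign. In the two problems, indexed by $\pm$, the input is uniform on the points
\[
  \xi_i^\pm=\frac{e_i+e_{i+1}}{\sqrt2}\quad(i<d),\qquad
  \xi_d^\pm=\frac{e_d\pm e_1}{\sqrt2},
\]
and $x_*=\xi_1^\pm$.

Let $N\le n$, and condition on the indices of the $tN\le d-2$ inputs. Some index $j\ge2$ is not drawn. The orthogonal map that changes the signs of $e_{j+1},\dots,e_d$ fixes $x_*$, and sends $\xi_i^+$ to $\xi_i^-$ or $-\xi_i^-$ for each $i\ne j$. Now~\eqref{eq:SGD} commutes with orthogonal maps and is unchanged when a datum $(x,y)$ is replaced by $(-x,-y)$. As the labels are symmetric, $Y_N$ has the same law in both problems.

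The Gram matrices of the inputs are $\Gamma_\pm=I+A_\pm/2$. Here $A_+$ is the adjacency matrix of the cycle of length $d$, and $A_-$ is the same matrix with the sign of one edge changed. With $\tau=2\alpha t/d\le1$,
\[
  x_*^\top e^{-2\alpha t\Sigma_\pm}x_*=(\Gamma_\pm e^{-\tau\Gamma_\pm})_{11}
  =e^{-\tau}\sum_{k\ge0}\gamma_k(A_\pm^k)_{11},
  \qquad\gamma_k=\Big(-\frac\tau2\Big)^{k-1}\frac{k-\tau}{2\,k!}.
\]
The number $(A_+^k-A_-^k)_{11}$ is twice the number of closed walks of length $k$ from vertex $1$ with odd winding number. It vanishes unless $k$ is even and $k\ge d$, and it equals $4$ for $k=d$. For all such $k$ we have $\gamma_k<0$. By~\eqref{eq:tanh}, the two variances differ by at least $2\alpha e^{-1}|\gamma_d|\ge\exp(-Cn\log n)$.
\end{proof}

\section{An optimal ensemble}\label{sec:ens}

In this section and the next we use Theorem~\ref{thm:euler}, whose statement and proof are given in Section~\ref{sec:euler}.

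\subsection{Dependence of the variance on the width}

\begin{proposition}\label{prop:poly}
Consider a problem in $\A$, and let $Y_N'$ be an independent copy of $Y_N$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item We have $N^2\,\E(Y_N-Y_N')^4\le C$ for all $N$, and $V_N\to V^*$. In particular, $V^*\le C$.
\item For every $m\ge1$ there is a real polynomial $p$ of degree at most $C_1m$ such that $|V_N-p(1/N)|\le Ce^{-m}$ for all $N\ge C_1m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Cauchy's estimates, $\sigma_*$ and $\nabla\sigma_*$ are $C$-Lipschitz on $\Theta$ for the distance $1\wedge|\theta-\tilde\theta|$. Compare two trainings that differ in one initial neuron or in one datum, and let $\Delta_k=N^{-1}\sum_i1\wedge|\theta_k^i-\tilde\theta_k^i|$. Then $\Delta_0\le1/N$. Also $\Delta_{k+1}\le(1+C/N)\Delta_k$, except at the altered datum, where $\Delta_{k+1}\le\Delta_k+C/N$. So $Y_N$ changes by at most $C/N$, and the bounded differences inequality gives the moment bound. By Theorem~\ref{thm:CLT} and uniform integrability, $2V_N=N\E(Y_N-Y_N')^2\to2V^*$.

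\medskip\noindent
(ii) Assume first that $\mu_0$ and $\pi$ have finite support. We describe the network by $u=(\nu_a,X_a)_{a\in\supp\mu_0}$, where $\nu_a$ is the mass of the neurons started at $a$ and $X_a$ is their position. We allow complex coordinates, and use the norm and the output
\[
  \|u\|=\max\Big(\sum_a|\nu_a|,\ \max_a|X_a|\Big),
  \qquad \hat y_u(x)=\sum_a\nu_a\sigma_*(x,X_a).
\]
Start from $\nu_a=0$ and $X_a=a$. The random field $b^0$ draws $a\sim\mu_0$, and has $\nu_a$-component $1$ and all other components $0$. The fields $b^1,\dots,b^t$ draw $(x,y)\sim\pi$. Their $\nu$-components vanish, and their $X_a$-component is $\alpha(y-\hat y_u(x))\nabla\sigma_*(x,X_a)$. In the Euler scheme of Section~\ref{sec:euler}, with $T=t+1$, the first $N$ steps then draw the initial neurons and the next $tN$ steps perform~\eqref{eq:SGD}.

Let $\cS_s$ be the set of real states with $\nu_a\ge0$, $\sum_a\nu_a=s\wedge1$ and $|X_a-a|\le(s-1)_+R/t$. The invariance assumption of Section~\ref{sec:euler} follows from the speed bound of Section~\ref{sec:setting}. On the $\rho/2$-neighborhood of these sets, the fields and the functions $U_1(u)=\hat y_u(x_*)$ and $U_2=U_1^2$ are holomorphic and bounded by $C$.

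Set $\beta_k(N)=N(\E Y_N^k-U_k(\bar u))$ for $k=1,2$. Theorem~\ref{thm:euler}(i) gives polynomials $p_k$ of degree at most $Cm$ with $|\beta_k(N)-p_k(1/N)|\le Ce^{-m}$ for $N\ge Cm$. We may take them real. Since
\[
  V_N=\beta_2(N)-2U_1(\bar u)\beta_1(N)-\beta_1(N)^2/N
  \qquad\text{and}\qquad|\beta_1(N)|\le2BN ,
\]
the polynomial $p(h)=p_2(h)-2U_1(\bar u)p_1(h)-hp_1(h)^2$ has the required property.

In general, approximate $\mu_0$ and $\pi$ weakly by finitely supported laws carried by their supports. The new problems belong to $\A$. Each $V_N$ converges, because $Y_N$ is a bounded continuous function of the draws. The corresponding polynomials have bounded degree and are bounded at all the points $1/N$ with $N\ge C_1m$. A subsequence therefore converges, and its limit is a suitable $p$.
\end{proof}

\subsection{Extrapolation weights}

\begin{lemma}\label{lem:weights}
There are absolute constants $A\in\mathbb N$ and $C$ with the following property. For all integers $K\ge1$ and $n\ge4AK$, there are real weights $(w_N)_{AK\le N\le n}$ such that $\sum_Nw_Np(1/N)=p(0)$ for every polynomial $p$ of degree at most $K$, and
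\[
  \|w\|_1\le C\exp\big(C\sqrt{K^3/n}\big).
\]
\end{lemma}

\begin{proof}
Let $L=AK$. By the Hahn--Banach theorem, it suffices to prove this bound for $|p(0)|$, where $p$ is a real polynomial of degree at most $K$ with $|p(1/N)|\le1$ for $L\le N\le n$. Set
\[
  g(u)=p(u^2/L)(1-u^2)^{5K},\qquad\|g\|=\max_{[-1,1]}|g|,\qquad
  b=\sqrt{L/n}\le\tfrac12,\qquad J=\lceil Kb\rceil\le K .
\]
We have $|g|\le1$ at the nodes $\sqrt{L/N}$, $L\le N\le n$. They run from $1$ to $b$, with gaps at most $1/(2L)$.

\medskip\noindent
\emph{Step 1.} For $N=A(K+j)$ with $0\le j\le K$, the numbers $L/N=K/(K+j)$ have consecutive gaps at least $1/(4K)$. Lagrange interpolation at these points gives $|p|\le(8K)^K/K!\le32^K$ on $[0,1/L]$. Hence $|g|\le1$ on $[2^{-1/2},1]$.

\medskip\noindent
\emph{Step 2.} Let $u\in[b,2^{-1/2}]$. For $0\le i<J$, pick a node $u_i$ in $[u+i/L,u+(i+\frac12)/L]$. These nodes lie in $[0,3/4]$ if $A\ge25$. They satisfy $|u_i-u_j|\ge|i-j|/(2L)$ and $|u-u_i|\le J/L$. The Lagrange interpolant of $g$ at these nodes is thus bounded at $u$ by $(4J)^{J-1}/(J-1)!\le(4e)^J$.

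The polynomial $g$ has degree at most $12K$. By the Bernstein--Walsh inequality, $|g(z)|\le e^{CK|\im z|}\|g\|$ when $|\re z|\le7/8$ and $|\im z|\le1/8$. Cauchy's estimate on discs of radius $J/(8K)$ gives $|g^{(J)}|/J!\le(C'K/J)^J\|g\|$ on $[0,3/4]$, with $C'$ independent of $A$. The interpolation error at $u$ is therefore at most $(C'/A)^J\|g\|$. With Step~1, this shows that
\[
  \max_{[b,1]}|g|\le(4e)^J+(C'/A)^J\|g\| .
\]

\medskip\noindent
\emph{Step 3.} As $g$ is a polynomial of degree at most $6K$ in $u^2$, Chebyshev's growth bound gives
\[
  \|g\|\le\Big(\frac{1+b}{1-b}\Big)^{6K}\max_{[b,1]}|g|\le e^{14J}\max_{[b,1]}|g| .
\]
Choosing $A\ge2e^{14}C'$, we get $|p(0)|\le\|g\|\le2(4e^{15})^J$. Finally, $J\le1+\sqrt{AK^3/n}$.
\end{proof}

The weights do not depend on the problem, and can be found once by linear programming.

\subsection{Proof of the upper bounds in Theorems~\ref{thm:ens} and~\ref{thm:width}}

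Let $m\ge1$, $K=\lceil C_1m\rceil$ and $n\ge4AK$. The polynomial of Proposition~\ref{prop:poly}(ii) satisfies $|V^*-p(0)|\le Ce^{-m}$, as one sees by letting $N\to\infty$. The weights of Lemma~\ref{lem:weights} sum to $1$, so $\|w\|_1\ge1$ and
\begin{equation}\label{eq:bias}
  \Big|\sum_Nw_NV_N-V^*\Big|\le C\|w\|_1e^{-m}.
\end{equation}
Draw a width $N$ with probability $|w_N|/\|w\|_1$, train two independent networks of that width, and form
\[
  \|w\|_1\operatorname{sign}(w_N)\,\frac N2\,(Y_N-Y_N')^2 .
\]
This variable has mean $\sum_Nw_NV_N$. By Proposition~\ref{prop:poly}(i), its second moment is at most $C\|w\|_1^2$. The average of $\lfloor M/2\rfloor$ independent copies thus has error at most $C\|w\|_1(M^{-1/2}+e^{-m})$.

Taking $m=\lceil\log M\rceil$ proves the upper bound in Theorem~\ref{thm:width} when $n\ge4AK$. If $n<4AK$, then $\sqrt{(\log M)^3/n}\ge c\log M$, and the estimator $\widehat V=0$ satisfies the bound once $C$ is large enough.

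For Theorem~\ref{thm:ens}, apply Theorem~\ref{thm:width} with $n=\lceil(\log W)^3\rceil$ and $M=\lfloor W/(tn^2)\rfloor$. This settles large $W$, and $\widehat V=0$ settles bounded $W$.\qed

\begin{remark}\label{rmk:cont}
With $n=4AK^3$, inequality~\eqref{eq:bias} shows that $V^*$ is a uniform limit on $\A$ of finite linear combinations of the $V_N$. Hence $V^*$ converges when $\mu_0$ and $\pi$ are approximated weakly by laws carried by their supports.
\end{remark}

\section{An optimal solver for the backward equation}\label{sec:solver}

We now prove the upper bound in Theorem~\ref{thm:gen}.

\subsection{Finitely supported laws}

Replace $(\mu_0,\pi)$ by finitely supported laws $(\mu,\varpi)$ carried by their supports, and let $\mathcal V(\mu,\varpi)$ be the resulting value of $V^*$. For an atom $a$ of $\mu$, let $X_a$ be the characteristic started at $a$, and put $f_a(s)=f(s,X_a(s))$ and $p_a(s)=\nabla f(s,X_a(s))$. Equation~\eqref{eq:T} and its gradient give the closed system
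\begin{equation}\label{eq:particles}
\begin{aligned}
  \dot X_a&=\alpha\,\E_\varpi[\mathsf r\,\nabla\sigma_*(x,X_a)],&X_a(0)&=a,\\
  \dot p_a&=\alpha\,\E_\varpi[\mathsf g\,\nabla\sigma_*(x,X_a)-\mathsf r\,\nabla^2\sigma_*(x,X_a)p_a],\qquad&p_a(t)&=\nabla\sigma_*(x_*,X_a(t)),\\
  \dot f_a&=\alpha\,\E_\varpi[\mathsf g\,\sigma_*(x,X_a)],&f_a(t)&=\sigma_*(x_*,X_a(t)),
\end{aligned}
\end{equation}
where $\mathsf r=y-\sum_a\mu_a\sigma_*(x,X_a)$ and $\mathsf g=\sum_a\mu_ap_a\cdot\nabla\sigma_*(x,X_a)$. Formula~\eqref{eq:variance} expresses $\mathcal V$ in terms of this solution. We use the maximum norm over the atoms. On a fixed complex neighborhood of the solution, the vector field of~\eqref{eq:particles} is holomorphic and bounded by $C$, whatever the dimension and the number of atoms. This has two consequences.

First, $\mathcal V$ extends to a holomorphic function, bounded by $C$, of complex weights $(\mu,\varpi)$ within $\ell^1$-distance $c$ of the probability vectors on the given atoms. Indeed, \eqref{eq:particles} and~\eqref{eq:variance} are polynomial in the weights. Gronwall's lemma keeps the $X_a$ within $\rho/4$ of $\Theta$, and the remaining equations are linear with bounded coefficients.

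Second, suppose that $\mu$ and $\varpi$ are the empirical laws of a \emph{sample of size $S$}, by which we mean $S$ independent draws from $\mu_0\otimes\pi$. Use Heun's second-order method with step $1/S$ to integrate $X$ forward. Then use it to integrate $(X,p,f)$ and the integral in~\eqref{eq:variance} backward. For $S\ge S_0$, where $S_0$ is a constant, the result $\widetilde{\mathcal V}$ satisfies
\begin{equation}\label{eq:heun}
  |\widetilde{\mathcal V}-\mathcal V|\le CS^{-2}.
\end{equation}
The cost is at most $CS^3$, with $O(dS^3)$ arithmetic operations.

\subsection{A fourth-order cancellation}

Draw eight independent samples of size $S$. For $j\in\{1,2,4,8\}$, let $A_j$ be the average of $\widetilde{\mathcal V}$ over all unions of $j$ of these samples, each union being treated as a sample of size $jS$. Set
\[
  \Gamma_S=\tfrac13(A_1-6A_2+8A_4),\qquad
  \Delta_S=\tfrac13(-A_1+7A_2-14A_4+8A_8).
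\]
Since $\E A_j$ depends only on $jS$, we have $\E\Delta_S=\E\Gamma_{2S}-\E\Gamma_S$.

\begin{lemma}\label{lem:cancel}
We have $\E\Delta_S^2\le CS^{-4}$ for $S\ge S_0$, and $\E\Gamma_S\to V^*$ as $S\to\infty$.
\end{lemma}

\begin{proof}
Let $\Delta$ be defined like $\Delta_S$, with $\mathcal V$ in place of $\widetilde{\mathcal V}$, and let $\mathcal V_1$ be the value of $\mathcal V$ on the first sample. By~\eqref{eq:heun}, it suffices to show that
\begin{equation}\label{eq:two}
  \E\Delta^2\le CS^{-4}\qquad\text{and}\qquad\E(\mathcal V_1-V^*)^2\le CS^{-1}.
\end{equation}
By~\eqref{eq:particles}, $\Delta$ and $\mathcal V_1$ are bounded continuous functions of the draws. In view of Remark~\ref{rmk:cont}, we may assume that $\mu_0$ and $\pi$ have finite support.

Write the eight pairs of empirical laws as $(\mu_0,\pi)+\xi_i$, and expand $\mathcal V$ at $(\mu_0,\pi)$. Consider the term $D^k\mathcal V[\xi_{i_1},\dots,\xi_{i_k}]/k!$, with $1\le k\le3$ and with $l$ distinct indices. In the average over unions of $j$ samples, its coefficient is
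\[
  \frac1{j^k}\,\frac{j(j-1)\cdots(j-l+1)}{8\cdot7\cdots(8-l+1)} .
\]
This is a polynomial in $1/j$ of degree at most $2$. The combination with coefficients $(-1,7,-14,8)$ at $j=1,2,4,8$ annihilates $1$, $1/j$ and $1/j^2$. Hence $\Delta$ vanishes to order $4$ at $\xi=0$.

Apply Theorem~\ref{thm:euler}(ii) with $T=1$ and $N=S$. The state consists of eight pairs of weight vectors, normed by the largest $\ell^1$-norm, and $u_0$ consists of eight copies of $(\mu_0,\pi)$. The random field is constant in $u$, with eight independent components $(\delta_a-\mu_0,\delta_{(x,y)}-\pi)$, where $(a,(x,y))\sim\mu_0\otimes\pi$. The set $\cS_s$ consists of the tuples of probability vectors that are at least $(1-s)u_0$ entrywise. Then $\bar u=u_0$, and $u_S$ is the tuple of empirical laws. The choices $U=\Delta^2$, $m=4$ and $U=(\mathcal V_1-V^*)^2$, $m=1$ give~\eqref{eq:two}.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:gen}}

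We may assume that $W$ is large. With $S_\ell=2^\ell S_0$, Lemma~\ref{lem:cancel} gives
\[
  V^*=\E\Gamma_{S_0}+\sum_{\ell\ge0}\E\Delta_{S_\ell}.
\]
Let $M_\ell=\lfloor c_1W2^{-7\ell/2}\rfloor$. Estimate the first term with $M_0$ independent copies of the bounded variable $\Gamma_{S_0}$. Estimate the term of index $\ell$ with $M_\ell$ further independent copies of $\Delta_{S_\ell}$, and omit it if $M_\ell=0$. The cost is at most $C\sum_\ell M_\ell2^{3\ell}\le Cc_1W$, which is at most $W$ for small $c_1$. The variance is at most $CW^{-1}\sum_\ell2^{-4\ell+7\ell/2}\le C/W$. The bias is at most $C\sum_{\ell:M_\ell=0}2^{-2\ell}\le CW^{-4/7}$. So the error is at most $C/\sqrt W$.\qed

\section{Analytic random Euler schemes}\label{sec:euler}

Let $T\ge1$ be an integer, $\Lambda\ge1$ and $r_0\in(0,1]$. In this section, constants depend only on $T,\Lambda,r_0$.

Let $E$ be a finite-dimensional complex normed space. Let $(\cS_s)_{0\le s\le T}$ be subsets of $E$, and let $\mathcal O$ be the open $r_0$-neighborhood of their union. For $\ell=0,\dots,T-1$, let $b^\ell$ be chosen at random among finitely many holomorphic maps $\mathcal O\to E$ bounded by $\Lambda$. We make the following \emph{invariance assumption}: whenever $\ell\le s\le s+h\le\ell+1$, both the map $\mathrm{id}+hb^\ell$ and the time-$h$ flow of $\E b^\ell$ send $\cS_s$ into $\cS_{s+h}$.

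Fix $u_0\in\cS_0$. For $h=1/N$, define
\[
  u_{j+1}=u_j+h\,b_j(u_j),\qquad0\le j<TN,
\]
where the $b_j$ are independent and $b_j$ has the law of $b^{\lfloor j/N\rfloor}$. Let $\Psi_s$ be the flow of $\dot u=\E b^{\lfloor s\rfloor}(u)$ from time $s$ to time $T$, and put $\bar u=\Psi_0(u_0)$.

\begin{theorem}\label{thm:euler}
Let $U:\mathcal O\to\CC$ be holomorphic and bounded by $\Lambda$, and let $m\ge1$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item There is a polynomial $p$ of degree at most $Cm$ such that, for all $N\ge Cm$,
\[
  \big|N\big(\E U(u_{TN})-U(\bar u)\big)-p(1/N)\big|\le Ce^{-m}.
\]
\item If $U(\bar u+v)=O(\|v\|^{2m})$ as $v\to0$, then $|\E U(u_{TN})|\le C(m)N^{-m}$ for all $N\ge1$, where $C(m)$ depends only on $m,T,\Lambda,r_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} We factor out the mean flow. The variables $v_j=\Psi_{jh}(u_j)$ form a Markov chain with $v_0=\bar u$ and $v_{TN}=u_{TN}$. Its transition at time $s=jh\in[\ell,\ell+1)$ is given by the random map
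\[
  \Phi^\ell(s,h,\cdot)=\Psi_{s+h}\circ(\mathrm{id}+hb^\ell)\circ\Psi_s^{-1}.
\]
By the invariance assumption, the sets $\mathcal K_j=\Psi_{jh}(\cS_{jh})$ increase with $j$, and this map sends $\mathcal K_j$ into $\mathcal K_{j+1}$.

Fix $s_0<T$ and $v^\circ\in\Psi_{s_0}(\cS_{s_0})$. The trajectory $\gamma(s)=\Psi_s^{-1}(v^\circ)$ lies in $\cS_s$ for $s\in[s_0,T]$. On the balls of radius $r_0/2$ around its points, all the fields are bounded by $\Lambda$ and, by Cauchy's estimate, are $(2\Lambda/r_0)$-Lipschitz. For $\ell+1>s_0$, continue $\Psi_s$ to complex times $s$ near $[\ell\vee s_0,\ell+1]$ along the flow of $\E b^\ell$. Suppose that
\[
  \dist(s,[\ell\vee s_0,\ell+1])<r,\qquad|h|<r,\qquad\|v-v^\circ\|<r ,
\]
with $s$ and $h$ complex. By Gronwall's lemma, all the trajectories that define $\Phi^\ell(s,h,v)$ stay within $Cr$ of $\gamma$. For a small constant $r\le r_0$, the map $\Phi^\ell$ is therefore holomorphic on this domain, and $\|\Phi^\ell(s,h,v)-v\|\le1$.

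Since $\Phi^\ell(s,0,v)=v$, the Schwarz lemma gives the first of the two properties
\begin{equation}\label{eq:step}
  \|\Phi^\ell(s,h,v)-v\|\le|h|/r,\qquad\E\,\partial_h\Phi^\ell(s,0,v)=0 .
\end{equation}
The second one is the transport equation $\partial_s\Psi_s+D\Psi_s\,\E b^\ell=0$.

\medskip\noindent
\emph{Step 2.} Define $D^\ell(s,h)g(v)=\E g(\Phi^\ell(s,h,v))-g(v)$. Let $g$ be holomorphic and bounded by $\|g\|$ on the ball of center $v^\circ$ and radius $r'\le r$. Let $0<\delta<r'$ and $\|v-v^\circ\|<r'-\delta$. By~\eqref{eq:step}, the function $h\mapsto D^\ell(s,h)g(v)$ is holomorphic for $|h|<r\delta$, is bounded by $2\|g\|$, and has a double zero at $0$. Its modulus is thus at most $2\|g\||h|^2/(r\delta)^2$.

Applying this $k$ times with $\delta=r/(2k)$, we obtain, for $|h|<r^2/(2k)$,
\begin{equation}\label{eq:product}
  D^{\ell_1}(s_1,h)\cdots D^{\ell_k}(s_k,h)U(v^\circ)=h^{2k}Q(s_1,\dots,s_k,h),
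  \qquad|Q|\le(Ck^2)^k .
\end{equation}
The function $Q$ is holomorphic in all its variables. It depends on $v^\circ$ and $\ell_1,\dots,\ell_k$, but not on $N$.

\medskip\noindent
\emph{Step 3.} Let $h=1/N$ with $N>2m/r^2$. Let $P_j$ be the transition operator of the chain at step $j$, and let $D_j=P_j-I$. Both send functions on $\mathcal K_{j+1}$ to functions on $\mathcal K_j$. Iterating the identity $P_0\cdots P_{i-1}=I+\sum_{j<i}P_0\cdots P_{j-1}D_j$ gives
\begin{equation}\label{eq:expansion}
\begin{aligned}
  \E U(u_{TN})-U(\bar u)
  &=\sum_{k=1}^{m-1}\ \sum_{j_1<\dots<j_k}D_{j_1}\cdots D_{j_k}U(\bar u)\\
  &\quad+\sum_{j_1<\dots<j_m}\E\big[D_{j_1}\cdots D_{j_m}U(v_{j_1})\big].
\end{aligned}
\end{equation}
We bound the last sum using~\eqref{eq:product} with $s_0=j_1h$ and $v^\circ=v_{j_1}$. Since
\begin{equation}\label{eq:count}
  \binom{TN}k(Ck^2h^2)^k\le(C'kh)^k\qquad(k\ge1),
\end{equation}
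this sum has modulus at most $(C'mh)^m$.

We can now prove (ii). Under its hypothesis, the Schwarz lemma gives $|U(\bar u+v)|\le\Lambda(\|v\|/r_0)^{2m}$ for $\|v\|<r_0$. By~\eqref{eq:step}, $D_{j_1}\cdots D_{j_k}U(\bar u)$ is the integral of $U$ against a signed measure of total mass at most $2^k$ carried by points within $kh/r$ of $\bar u$. The first line of~\eqref{eq:expansion} is therefore $O(N^{m-1}h^{2m})$. This proves (ii) for $N>2m/r^2$, and smaller $N$ are covered by $|U|\le\Lambda$.

\medskip\noindent
\emph{Step 4.} We prove (i). Choose a constant $\kappa>0$ such that the Bernstein ellipse with parameter $e^\kappa$ around $[0,1]$ lies in the $r$-neighborhood of this interval. Assume that $N\ge Cm$, with $C$ so large that $C'mh\le e^{-2}$ and $h\le e^{-\kappa}r^2/(2m)$. The last sum in~\eqref{eq:expansion} is then at most $C'mh\,e^{-2(m-1)}\le Che^{-m}$.

For $k<m$ and given $\ell_1\le\dots\le\ell_k$, consider the function $Q$ of~\eqref{eq:product} with $s_0=0$ and $v^\circ=\bar u$. Expand it in powers of $h$ and in Chebyshev polynomials of the variables $s_i\in[\ell_i,\ell_i+1]$. By Cauchy's estimates, the term with degrees $(a_0,\dots,a_k)$ is bounded at the points under consideration by $2^ke^{-\kappa(a_0+\dots+a_k)}\sup|Q|$. The terms of total degree larger than $C''m$ thus contribute at most
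\[
  2^k(1-e^{-\kappa/2})^{-k-1}e^{-\kappa C''m/2}\sup|Q|\le e^{-2m}\sup|Q| ,
\]
for a large enough constant $C''$. By~\eqref{eq:count}, dropping these terms changes the right-hand side of~\eqref{eq:expansion} by at most
\[
  e^{-2m}\sum_{k=1}^{m-1}(C'kh)^k\le Che^{-m}.
\]

It remains to sum the retained terms. Write $j_ih=\ell_i+n_ih$. The indices range over $0\le n_i<N$, with $n_i<n_{i+1}$ whenever $\ell_i=\ell_{i+1}$. By repeated use of Faulhaber's formula, the sum of $\prod_in_i^{a_i}$ over this range is a polynomial in $N$ of degree at most $k+a_1+\dots+a_k$. Therefore, when $a_0+\dots+a_k\le C''m$,
\[
  h^{2k+a_0}\sum_{n_1,\dots,n_k}\ \prod_{i=1}^k(n_ih)^{a_i}
\]
is a polynomial in $h$ that is divisible by $h^k$ and has degree at most $(C''+2)m$. The retained terms are linear combinations of such sums, with $k\ge1$ and with coefficients independent of $N$. They add up to $hp(h)$, for a polynomial $p$ of degree at most $(C''+2)m$. Dividing by $h$ gives (i).
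\end{proof}

\end{document}
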